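\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem*{approach}{Approach}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}

\title{Sigmoids in place: on the number of continuous states needed to represent a neural network as a hybrid system}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how many continuous states a hybrid system with polynomial flows needs in order to compute a sigmoid network exactly. The Verisig transformation uses $2N+2$ states for a network with $L$ layers and at most $N$ neurons per hidden layer. We show that $N+1$ states are enough. The construction rests on an explicit scalar Abel equation whose time-one map is $x\mapsto e^x-1$. Conversely, if a nonconstant network depends on $r$ independent linear forms of its input, then every polynomial hybrid system with semialgebraic guards and deterministic semialgebraic resets needs at least $r+1$ states to compute it. Hence $N+1$ is the exact minimum for almost every network whose first hidden layer is the widest and is no wider than the input. Finally, we show that on a compact input set every sigmoid network, whatever its width, is exactly a coordinate of the time-one map of a single polynomial differential equation with $r+2L$ states. We do not bound the degree of that equation in its clock variable.
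\end{abstract}

\section{Introduction}
\label{sec:intro}

Deep neural networks (DNNs) now serve as controllers in many cyber-physical systems, and a safety proof for such a system has to cover both the network and the plant. Ivanov, Weimer, Alur, Pappas and Lee~\cite{verisig} brought the two into one formalism. Their method, Verisig, rewrites a sigmoid network as an equivalent hybrid system with polynomial flows, which can then be passed to a reachability tool such as Flow*~\cite{flowstar}. A neuron with argument $x$ is evaluated by integrating
\begin{equation}
\label{eq:verisig}
\dot g = x\,g\,(1-g),\qquad \dot x=0,\qquad g(0)=\tfrac12
\end{equation}
for one unit of time. Each neuron of the current layer therefore occupies two states, one for its argument and one for its value. With a clock and an output, a network of width $N$ takes $2N+2$ states.

The number of continuous states is a principal source of cost in reachability analysis, so it is natural to ask how many are needed. To our knowledge, this question has not been studied. Later tools~\cite{verisig2,polar} enclose the network in Taylor models and do not seek a smaller exact representation. The closest theory is that of Defourneau and Petreczky~\cite{dp} and Gonzalez et al.~\cite{gdhp}, who embed continuous-time recurrent networks in rational and polynomial systems and give conditions for minimality. Their embeddings also spend states on every neuron, and their notion of equivalence requires whole trajectories to agree. Verisig only requires the \emph{final} value to be correct, which leaves much more freedom.

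We use this freedom to halve the Verisig transformation. The main observation is that the solution of
\begin{equation}
\label{eq:abel}
\dot g=(3t-1)\,g^2-t^2(1-t)\,g^3,\qquad g(0)=x,
\end{equation}
satisfies $g(1)=e^x-1$ for every real $x$. A neuron can thus overwrite its argument with its value, and $N+1$ states suffice, including the clock. The resets remain affine. The price is a second mode for each hidden layer, and flows that depend on the clock.

To see how far one can go, we prove a lower bound for systems with any finite number of modes, polynomial flows of any degree, semialgebraic guards and deterministic semialgebraic resets. If the gradients of a nonconstant network span a space of dimension $r$, then such a system needs $r+1$ states. This matches our upper bound for almost every network whose first hidden layer is the widest and is no wider than the input.

Controllers often have few inputs and wide layers, so that $r$ is much smaller than $N$. For these networks we show that the width need not enter the count, even if switching is forbidden. On a compact input set, any network with $L$ layers is computed exactly by \emph{one} mode with $r+2L$ states. The mode is a chain of copies of~\eqref{eq:verisig}, one for each hidden layer, with complex time-varying weights. The individual neurons are recovered as residues.

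Several of our tools come from elsewhere. Equation~\eqref{eq:abel} is a separable equation in disguise, which is a classical integrable case of Abel's equation~\cite{ctr}. Return maps of polynomial Abel equations are studied in~\cite{fry}, and explicit first integrals are used in~\cite{ggs,gavrilov} to obtain equations whose return map is the identity. The single-mode construction uses iterated path integrals~\cite{chen} and the polynomial pull-backs familiar from the same center problem~\cite{gavrilov}. The idea of trading width for sequential steps is standard~\cite{su,kl}; our contribution there is to carry out the steps exactly within one polynomial flow.

Our contributions are thus: 1) a lower bound of $r+1$ states in the model just described; 2) a transformation with $N+1$ states, which is optimal in the worst case; 3) a single-mode transformation for compact input sets whose number of states does not depend on the width.

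Section~\ref{sec:problem} fixes the model, and Section~\ref{sec:lower} proves the lower bound. The two transformations are given in Sections~\ref{sec:inplace} and~\ref{sec:single} and compared with Verisig in Section~\ref{sec:comparison}. Section~\ref{sec:conclusion} lists what remains open.

\section{Problem Formulation}
\label{sec:problem}

This section defines the hybrid systems and networks under consideration and then states the two questions that we address. All coefficients are arbitrary real numbers unless noted otherwise. A set is \emph{semialgebraic} if it is a Boolean combination of polynomial inequalities, and a map is semialgebraic if its graph is.

\subsection{Hybrid System Model}

\begin{definition}[Hybrid System]
\label{def:hs}
A hybrid system with $p$ inputs and $d$ continuous states consists of
\begin{itemize}
\item finitely many modes $q$, each with a polynomial vector field $f_q$ on $\R^d$, a semialgebraic invariant and a (possibly empty) semialgebraic accepting set;
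\item finitely many transitions between modes, each with a semialgebraic guard and a semialgebraic reset map $\R^d\to\R^d$;
\item an initial mode $q_0$, a semialgebraic initial map $\iota:\R^p\to\R^d$, and a semialgebraic output map $o:\R^d\to\R$.
\end{itemize}
\end{definition}

An \emph{execution} from $y\in\R^p$ starts at $(q_0,\iota(y))$ and consists of finitely many flows and transitions that respect the invariants and guards. It is \emph{accepting} if its last state $x$ lies in the accepting set of its last mode, and its output is then $o(x)$. The system \emph{computes} a function $h$ on $Y\subseteq\R^p$ if every $y\in Y$ has an accepting execution and all accepting executions from $y$ have output $h(y)$.

Resets are functions, but the choice and timing of transitions may be nondeterministic. The input enters only through $\iota$, so stored inputs count as states, and so do clocks. We call a system \emph{simple} if its initial, reset and output maps are affine and its invariants, guards and accepting sets only compare one state, the clock, with constants. The Verisig system is simple.

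\subsection{DNN Model}

Let $\sigma(z)=1/(1+e^{-z})$. A \emph{network} with $L\ge2$ layers is a function $h=h_L\circ\dots\circ h_1:\R^p\to\R$, where
\[
h_\ell(x)=\sigma(W_\ell x+b_\ell)\quad(1\le \ell\le L-1),\qquad h_L(x)=W_Lx+b_L .
\]
Hidden layer $\ell$ has $N_\ell$ neurons, and the \emph{width} is $N=\max_\ell N_\ell$. Networks with tanh activations are included because $\tanh z=2\sigma(2z)-1$. We assume throughout that $h$ is not constant.

Let $V\subseteq\R^p$ be the span of the gradients $\nabla h(y)$, $y\in\R^p$. We call $r=\dim V$ the \emph{input rank} of $h$. It satisfies $1\le r\le\min(p,N_1)$. Let the rows of a matrix $C$ be a basis of $V$, and put $C^+=C^\top(CC^\top)^{-1}$. Since $h$ is constant along $V^\perp$,
\begin{equation}
\label{eq:reduce}
h(y)=\tilde h(Cy),\qquad\text{where }\tilde h(z)=h(C^+z).
\end{equation}
The network $\tilde h$ has $r$ inputs, input rank $r$, and the same hidden layer sizes as $h$.

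\subsection{Problem Statement}

\begin{problem}
\label{prob:states}
Given a network $h$, find the least number $d(h)$ of continuous states of a hybrid system that computes $h$ on $\R^p$.
\end{problem}

\begin{problem}
\label{prob:single}
Fix the number of inputs, the number of layers and a compact input set. If only one mode and no transitions are allowed, must the number of states grow with the width?
\end{problem}

\begin{approach}
For Problem~\ref{prob:states}, we obtain a lower bound by showing that too few states would make $h$ a first integral of an algebraic vector field, and we obtain upper bounds from~\eqref{eq:abel}. For Problem~\ref{prob:single}, we evaluate the neurons one after another along a path in complex time, and then deform the path into a polynomial one.
\end{approach}

\section{On the Number of States Required by a Sigmoid Network}
\label{sec:lower}

We begin with the limit that no transformation can pass. The proof uses the following standard facts~\cite{bcr}. A semialgebraic set that is dense in a ball contains a smaller ball. A semialgebraic map on a ball is analytic on a dense open subset. Functions that are both analytic and semialgebraic on a ball, called \emph{Nash} functions, are algebraic over $\R(y)$ and have Nash derivatives.

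\subsection{Sigmoid networks have no algebraic symmetries}

Let $\mathcal A$ be the algebra of functions $y\mapsto G(\sigma(W_1y+b_1))$ with $G$ real analytic on $\R^{N_1}$. It contains $h$. Since $\sigma'=\sigma(1-\sigma)$, it also contains the partial derivatives of $h$.

\begin{lemma}
\label{lem:separate}
(a) If a finite sum $\sum_\beta y^\beta F_\beta(y)$, with distinct monomials $y^\beta$ and with $F_\beta\in\mathcal A$, vanishes on a ball, then every $F_\beta$ is identically zero.

(b) The space $V$ is spanned by integer combinations of the rows of $W_1$.
\end{lemma}

\begin{proof}
Let $w_1,\dots,w_n$ be the nonzero rows of $W_1$; the other rows only contribute constants. The additive group generated by the $w_j$ is countable, so there is $v\in\R^p$ such that $\mu\mapsto\mu\cdot v$ is injective on it. Using $\sigma(-z)=1-\sigma(z)$, we may assume that $w_j\cdot v>0$ for all $j$. Each $F\in\mathcal A$ is an analytic function of the quantities $e^{-w_j\cdot y}$ near the point where all of them are zero. Expanding it gives
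\begin{equation}
\label{eq:dirichlet}
F(y)=\sum_{\mu}c_\mu(F)\,e^{-\mu\cdot y},
\end{equation}
where $\mu$ runs over the nonnegative integer combinations of the $w_j$. The series converges absolutely when all $w_j\cdot y$ are large. Only finitely many $\mu$ have $\mu\cdot v$ below any given bound.

(a) By analyticity the sum vanishes on $\R^p$. We show that all coefficients $c_\mu(F_\beta)$ are zero. Otherwise, among the $\mu$ with $c_\mu(F_\beta)\ne0$ for some $\beta$, let $\mu^*$ be the unique one that minimizes $\mu\cdot v$. The polynomial $P(y)=\sum_\beta c_{\mu^*}(F_\beta)y^\beta$ is then nonzero. Fix $y_0$, evaluate the sum at $y=y_0+sv$, and multiply by $e^{\mu^*\cdot y}$. The terms with $\mu\neq\mu^*$ together decay exponentially as $s\to+\infty$, so $P(y_0+sv)\to0$. A polynomial in $s$ that tends to zero is zero, and hence $P(y_0)=0$. As $y_0$ was arbitrary, this is a contradiction. Thus each $F_\beta$ vanishes on an open set, and so everywhere.

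(b) The argument for (a) shows in particular that a series~\eqref{eq:dirichlet} vanishes only if all its coefficients do. For $a\in\R^p$, the series of $a\cdot\nabla h$ has coefficients $-(a\cdot\mu)c_\mu(h)$. Hence $a\in V^\perp$ if and only if $a\cdot\mu=0$ whenever $c_\mu(h)\ne0$. These $\mu$ therefore span $V$.
\end{proof}

\begin{lemma}
\label{lem:nosym}
Suppose that $r=p$, and let $U\subseteq\R^p$ be a ball. Then (a) $h$ is not semialgebraic on $U$, and (b) the only Nash vector field $X$ on $U$ with $X\cdot\nabla h\equiv0$ is $X\equiv0$.
\end{lemma}

\begin{proof}
(a) Otherwise $\sum_\beta y^\beta Q_\beta(h(y))=0$ on $U$, with univariate polynomials $Q_\beta$ that are not all zero. Lemma~\ref{lem:separate} gives $Q_\beta(h)\equiv0$ for every $\beta$. Then $h$ takes finitely many values and is constant, contrary to our assumption.

(b) Suppose that $X\not\equiv0$. The components of $X$ generate a finite extension of $\R(y)$. Let $X^{(1)}=X,X^{(2)},\dots,X^{(k)}$ be the conjugates of $X$ over $\R(y)$. After shrinking $U$, they are nowhere zero analytic maps $U\to\C^p$. The norm $\prod_j(X^{(j)}(y)\cdot\xi)$ is a polynomial in $\xi=(\xi_1,\dots,\xi_p)$ with coefficients in $\R(y)$. Multiplying by a common denominator $\Delta(y)$ gives a real polynomial
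\[
Q(y,\xi)=\Delta(y)\prod_{j=1}^k\bigl(X^{(j)}(y)\cdot\xi\bigr)=\sum_\beta y^\beta Q_\beta(\xi).
\]
The factor $j=1$ shows that $Q(y,\nabla h(y))=0$ on $U$. By Lemma~\ref{lem:separate}, $Q_\beta(\nabla h)\equiv0$ for all $\beta$. Consequently $Q(y',\nabla h(y))=0$ for all $y$ and $y'$ independently.

Fix $y'\in U$ with $\Delta(y')\ne0$. The product of the analytic functions $y\mapsto X^{(j)}(y')\cdot\nabla h(y)$ vanishes on $\R^p$, so one of them vanishes identically. Thus a nonzero constant complex vector annihilates every gradient of $h$. This is impossible, because the gradients span $\R^p$.
\end{proof}

\subsection{The lower bound}

The flow of a general polynomial vector field cannot be described explicitly. The next proof avoids this difficulty by looking only at the first instant at which the state starts to flow.

\begin{theorem}
\label{thm:lower}
Let $h$ be a nonconstant network with input rank $r$. Every hybrid system in the sense of Definition~\ref{def:hs} that computes $h$ on a set with nonempty interior has at least $r+1$ continuous states.
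\end{theorem}

\begin{proof}
Let $y_0$ be an interior point of the set. Composing both $h$ and $\iota$ with $z\mapsto y_0+C^+z$, we may assume by~\eqref{eq:reduce} that $r=p$ and that the system computes $h$ on a ball $U$. Suppose that $d\le p$.

For each $y\in U$, choose an accepting execution and delete the flows during which the state does not move. Record whether any flow remains. Record also the sequence $\pi$ of transitions before the first remaining flow, or of all transitions if no flow remains. There are countably many possible records. By Baire's theorem, after shrinking $U$, all $y$ in a dense subset $E$ of $U$ have the same record.

The set of inputs from which the transitions of $\pi$ can be taken without any flow is semialgebraic, and so is the resulting state $\Phi(y)$. This set contains $E$. Shrinking $U$ again, we may assume that it contains $U$, that $\Phi$ and $o\circ\Phi$ are Nash on $U$, and that $\Phi$ has constant rank.

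If no flow remains, then $h=o\circ\Phi$ on $E$, and by continuity on $U$. This contradicts Lemma~\ref{lem:nosym}(a).

Otherwise, let $q$ be the mode reached by $\pi$. For $y\in E$, let $x_y(t)$, $0\le t\le\varepsilon_y$, be the first flow of the chosen execution, so that $x_y(0)=\Phi(y)$ and $\varepsilon_y>0$. For $y'\in U$ we have
\begin{equation}
\label{eq:splice}
\Phi(y')=x_y(t)\ \text{ for some } t\in[0,\varepsilon_y]\quad\Longrightarrow\quad h(y')=h(y).
\end{equation}
Indeed, an execution from $y'$ can follow $\pi$ and then continue as the execution from $y$ does after time $t$. We now distinguish two cases.
\begin{itemize}
\item The rank of $\Phi$ is less than $p$. After shrinking $U$, Cramer's rule gives a nowhere zero Nash vector field $X$ with $(D\Phi)X=0$. Along the integral curve of $X$ from $y\in E$, the map $\Phi$ is constantly $x_y(0)$.
\item The rank of $\Phi$ is $p$, so that $d=p$. Let $X=(D\Phi)^{-1}(f_q\circ\Phi)$. This Nash vector field is nonzero on $E$, because a flow that moves cannot start at an equilibrium. The map $\Phi$ sends the integral curve of $X$ from $y\in E$ to $x_y$.
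\end{itemize}
In both cases, \eqref{eq:splice} shows that $h$ is constant on an initial piece of the integral curve from each $y\in E$. Hence $X\cdot\nabla h=0$ on $E$, and by continuity on $U$. This contradicts Lemma~\ref{lem:nosym}(b).
\end{proof}

\section{DNNs as Hybrid Systems with One State per Neuron of a Layer}
\label{sec:inplace}

We now turn to constructions. Section~\ref{sec:abel} solves equation~\eqref{eq:abel}, Section~\ref{sec:transform} builds the hybrid system, and Section~\ref{sec:optimal} identifies networks for which the lower bound is attained.

\subsection{The exponential as a time-one map}
\label{sec:abel}

Let $\kappa(t)=t^2(1-t)$. The separable equation $\dot v=\kappa(v)/\kappa(t)$ has the solution $v=t$, and~\eqref{eq:abel} governs the rescaled deviation $g=(t-v)/\kappa(t)$ from it. The rescaling degenerates at both ends of $[0,1]$. At the double zero $t=0$ of $\kappa$ the first integral becomes linear in $g$, while at the simple zero $t=1$ it becomes logarithmic.

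\begin{lemma}
\label{lem:abel}
For every $x\in\R$, the solution of~\eqref{eq:abel} exists on $[0,1]$ and satisfies $g(1)=e^x-1$.
\end{lemma}

\begin{proof}
Write $F(t,g)=(3t-1)g^2-\kappa(t)g^3$, $A=1-t(1-t)g$ and $B=1+t^2g$. Expanding the product gives
\begin{equation}
\label{eq:AB}
A^2B=1-\kappa'(t)\,g-\kappa(t)\,F(t,g).
\end{equation}
On the open set $\{A>0,\ B>0\}$, consider the analytic function
\[
J(t,g)=\frac{(1-t)g}{A}+\log B-\log A .
\]
For $0<t<1$, put $v=t-\kappa(t)g$. Then $v=tA$ and $1-v=(1-t)B$. So the conditions $A,B>0$ say that $0<v<1$, and $\kappa(v)=\kappa(t)A^2B$. The function $T(v)=-1/v+\log v-\log(1-v)$ has derivative $1/\kappa(v)$ and maps $(0,1)$ onto $\R$. Moreover $J=T(t)-T(v)$. Differentiating and using~\eqref{eq:AB}, we get
\[
\frac{\partial J}{\partial g}=\frac{\kappa(t)}{\kappa(v)}=\frac1{A^2B},
\qquad
\frac{\partial J}{\partial t}=\frac1{\kappa(t)}-\frac{1-\kappa'(t)g}{\kappa(v)}=-\frac{F}{A^2B}.
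\]
By continuity, the final expressions also hold at $t=0$ and $t=1$, where
\[
J(0,g)=g\quad(g\in\R),\qquad J(1,g)=\log(1+g)\quad(g>-1).
\]
Thus, for every $t\in[0,1]$, the function $J(t,\cdot)$ has positive derivative and maps the interval $\{A>0,\ B>0\}$ onto $\R$. The equation $J(t,g(t))=x$ therefore has a unique solution $g(t)$. By the implicit function theorem, $g$ is analytic on $[0,1]$ and $\dot g=F(t,g)$. Finally, $g(0)=x$ and $\log(1+g(1))=x$.
\end{proof}

The equation $\dot g=-g^2$ takes $g_0>0$ to $g_0/(1+g_0)$ in unit time. A single state can therefore pass through the values
\begin{equation}
\label{eq:chain}
x\ \xrightarrow{\ \text{flow \eqref{eq:abel}}\ }\ e^x-1\ \xrightarrow{\ \text{reset}\ }\ e^x\ \xrightarrow{\ \text{flow }\dot g=-g^2\ }\ \sigma(x).
\end{equation}

\begin{remark}
Degree three in $g$ cannot be lowered. A scalar equation of degree at most two in $g$ is a Riccati equation, whose time-one map is fractional linear. So is any composition of such maps with affine resets.
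\end{remark}

\subsection{The transformation}
\label{sec:transform}

\begin{theorem}
\label{thm:inplace}
Every network with $L$ layers and width $N$ is computed on $\R^p$ by a simple hybrid system with $N+1$ continuous states and $2(L-1)$ modes. The vector fields have integer coefficients and total degree at most six, and do not depend on the weights.
\end{theorem}

\begin{proof}
Pad the weights and offsets with zeros so that all hidden layers have $N$ neurons. With operations on $g$ taken coordinatewise, the system is as follows.
\begin{itemize}
\item States: $g\in\R^N$ and a clock $t$, with $\dot t=1$ and invariant $t\le1$ in every mode.
\item Modes: $q_1,q_1',\dots,q_{L-1},q_{L-1}'$, joined in this order by transitions with guard $t=1$.
\item Start: mode $q_1$, with $g=W_1y+b_1$ and $t=0$.
\item Flows: $\dot g=(3t-1)g^2-t^2(1-t)g^3$ in $q_\ell$, and $\dot g=-g^2$ in $q_\ell'$.
\item Resets: $g:=g+1$ on leaving $q_\ell$, and $g:=W_{\ell+1}g+b_{\ell+1}$ on leaving $q_\ell'$; both set $t:=0$.
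\item Acceptance: $t=1$ in mode $q_{L-1}'$, with output $W_Lg+b_L$.
\end{itemize}
By~\eqref{eq:chain}, if $q_\ell$ is entered with $g=x$, then both flows exist for one unit of time and $q_\ell'$ ends with $g=\sigma(x)$. By induction, $q_\ell'$ ends with $g=h_\ell\circ\dots\circ h_1(y)$. The output is therefore $h(y)$.
\end{proof}

If modes are plentiful, \eqref{eq:chain} can be combined with the usual depth-first evaluation of an expression~\cite{su}.

\begin{proposition}
\label{prop:dfs}
Every network with $L$ layers, width $N$ and input rank $r$ is computed on $\R^p$ by a simple hybrid system with $r+L+1$ continuous states and at most $2(N+N^2+\dots+N^{L-1})$ modes.
\end{proposition}

\begin{proof}
We evaluate $\tilde h$ from~\eqref{eq:reduce}. The states are the $r$ coordinates of $Cy$, registers $x_1,\dots,x_L$ and a clock. The following routine places the argument of a given neuron of layer $\ell$ in $x_\ell$ without changing the higher registers. For $\ell=1$ it is an affine assignment. For $\ell>1$, set $x_\ell$ to the neuron's offset. Then, for each neuron of layer $\ell-1$, call the routine for that neuron, apply~\eqref{eq:chain} to $x_{\ell-1}$ while the other registers stand still, and add the appropriate multiple of $x_{\ell-1}$ to $x_\ell$. The call for layer $L$ leaves $h(y)$ in $x_L$ and uses~\eqref{eq:chain} at most $N+\dots+N^{L-1}$ times. Each use takes two modes, and consecutive assignments merge into one affine map.
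\end{proof}

\subsection{Optimality}
\label{sec:optimal}

\begin{corollary}
\label{cor:exact}
Every nonconstant network satisfies
\[
r+1\ \le\ d(h)\ \le\ \min(N,\ r+L)+1 .
\]
Moreover:
\begin{enumerate}
\item[(a)] Fix an architecture with $p\ge N_1=N$. Then $d(h)=N+1$ for all weights and offsets outside a closed set of measure zero.
\item[(b)] If $h$ has one hidden layer and $W_1$ is rational, then $d(h)=r+1$, whatever the width. One mode and a rational output map suffice.
\end{enumerate}
\end{corollary}

\begin{proof}
The inequalities combine Theorems~\ref{thm:lower} and~\ref{thm:inplace} with Proposition~\ref{prop:dfs}.

(a) It suffices to show that $r=N$ for almost all parameters. The architecture realizes $G(\sigma(y_1)+\dots+\sigma(y_N))$, where $G$ is the $(L-2)$-fold iterate of $\sigma$. The gradient of this function is a positive multiple of $(\sigma'(y_1),\dots,\sigma'(y_N),0,\dots,0)$. These vectors span a space of dimension $N$, since $\sigma'$ is not constant. Fix $N$ inputs at which the gradients are independent. The Gram determinant of the gradients at these inputs is an analytic function of the parameters and is not identically zero. Its zero set is therefore closed and has measure zero. Outside that set, $r=N$.

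(b) By Lemma~\ref{lem:separate}(b), we can take $C$ rational. After dividing $C$ by a suitable positive integer, the matrix $M=W_1C^+$ is integral. Start with $g=z=Cy$ and run~\eqref{eq:abel} in each of the $r$ coordinates. At $t=1$ we have $1+g_k=e^{z_k}$. As in the proof of the one-hidden-layer decidability theorem of~\cite{verisig}, each neuron is a rational function of these exponentials:
\[
\sigma\bigl((Mz+b_1)_j\bigr)=\Bigl(1+e^{-(b_1)_j}\prod_{k=1}^r(1+g_k)^{-M_{jk}}\Bigr)^{-1}.
\]
Hence $h(y)=\tilde h(z)$ is a rational function of the final state. We take it as the output map, extended by zero where it is undefined.
\end{proof}

\subsection{Illustrative Example}

The small network used as an example in~\cite{verisig} is
\[
h(y)=3\,\sigma(0.3y_1+0.2y_2+0.1)+5\,\sigma(0.1y_1+0.5y_2+0.2),
\]
and the Verisig transformation gives it six states. Theorem~\ref{thm:inplace} loads the two arguments into $g_1$ and $g_2$, runs the two modes of~\eqref{eq:chain}, and returns $3g_1+5g_2$. This takes three states, including the clock. The matrix $W_1$ is invertible and $\sigma'$ is not constant, so $r=2$. By Theorem~\ref{thm:lower}, no system with two states computes $h$, even on a small ball of inputs.

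\section{DNNs as a Single Differential Equation}
\label{sec:single}

This section answers Problem~\ref{prob:single} in the negative. Proposition~\ref{prop:dfs} reuses a register by freezing the others, but in a single polynomial flow a state that stands still for a while stands still forever. Replacing the switches by polynomial approximations would only approximate the network. We instead encode the sequence of steps in a path in the complex plane. The result of integration does not change when the path is slightly deformed, so the \emph{path} can be approximated by a polynomial at no loss of accuracy.

\begin{theorem}
\label{thm:single}
Let $h$ be a network with $L$ layers, input rank $r$ and any width, and let $K\subseteq\R^p$ be compact. There are a real polynomial $D(\theta)$, complex polynomials $a_2(\theta),\dots,a_L(\theta)$, and a complex polynomial $a_1(\theta,x)$ that is affine in $x\in\R^r$, with the following property. For every $y\in K$, the solution of
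\begin{equation}
\label{eq:single}
\begin{aligned}
\dot x&=0, & x(0)&=Cy,\\
\dot\theta&=D(\theta), & \theta(0)&=0,\\
\dot s_1&=a_1(\theta,x)\,s_1(1-s_1), & s_1(0)&=\tfrac12,\\
\dot s_\ell&=a_\ell(\theta)\,s_{\ell-1}\,s_\ell(1-s_\ell), & s_\ell(0)&=\tfrac12\quad(2\le\ell\le L-1),\\
\dot u&=\operatorname{Re}\bigl(a_L(\theta)\,s_{L-1}\bigr), & u(0)&=0
\end{aligned}
\end{equation}
exists on $[0,1]$, the clock $\theta$ increases strictly from $0$ to $1$, and $u(1)=h(y)$. Splitting each $s_\ell$ into real and imaginary parts gives a simple hybrid system with one mode, no transitions and $r+2L$ continuous states that computes $h$ on $K$.
\end{theorem}

The idea is easiest to see for one hidden layer. Let $P(\tau,y)$ be a real polynomial, affine in $y$, such that $P(j,y)$ is the argument of neuron $j$. Cauchy's formula gives
\[
\sum_{j=1}^N c_j\,\sigma(P(j,y))=\frac1{2\pi\ii}\oint\sigma(P(\tau,y))\sum_{j=1}^N\frac{c_j}{\tau-j}\,d\tau\qquad(y\in K),
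\]
where the contour is a sufficiently thin ellipse around $[1,N]$. One moving sigmoid thus does the work of $N$ fixed ones. To nest this construction, we must keep each layer away from the poles of $\sigma$, and make the arguments of its neurons appear at distinct points of the $\tau$-plane.

\subsection{Cascades in complex time}

Fix the compact set $K$. The sigmoid is holomorphic on the strip $S=\{z\in\C:|\operatorname{Im}z|<\pi\}$.

\begin{definition}[Cascade]
A cascade of height $n$ is a system
\[
dz_1=\omega_1,\qquad dz_\ell=\sigma(z_{\ell-1})\,\omega_\ell\quad(2\le\ell\le n),\qquad z(\tau_0)=0 .
\]
Here $\omega_1=R_1(\tau,y)\,d\tau$, where $R_1$ is a complex polynomial that is affine in $y$. For $\ell\ge2$, $\omega_\ell=R_\ell(\tau)\,d\tau$, where $R_\ell$ is a complex rational function. The base point $\tau_0\in\C$ is not a pole of any $R_\ell$.
\end{definition}

A \emph{path} is a continuous, piecewise $C^1$ map $\gamma:[0,1]\to\C$ with $\gamma(0)=\tau_0$. It is \emph{admissible} if it avoids the poles of the $R_\ell$ and, for every $y\in K$, the solution $z(t;y)$ along $\gamma$ exists on $[0,1]$ and stays in $S^n$. The \emph{value} of an admissible path is the function $y\mapsto z_n(1;y)$ on $K$. The next lemma is the monodromy theorem, made uniform in $y$.

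\begin{lemma}
\label{lem:stable}
For every admissible path $\gamma$ there is $\rho>0$ such that the following hold.
\begin{enumerate}
\item[(a)] The disc of radius $\rho$ about $\gamma(1)$ contains no pole. For each $y\in K$, the holomorphic solution with value $z(1;y)$ at $\gamma(1)$ exists on this disc and stays in $S^n$.
\item[(b)] Every path $\tilde\gamma$ with the same endpoints and $\sup_t|\tilde\gamma(t)-\gamma(t)|<\rho$ is admissible and has the same value as $\gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
The solution is obtained by successive integrations, so it is continuous in $(t,y)$. The triples $(\gamma(t),z(t;y),y)$ therefore form a compact subset of the open set on which the right-hand side is holomorphic. By Cauchy's existence theorem, there is one $\rho>0$ such that, for all $t$ and $y$, the holomorphic solution $Z_{t,y}$ with value $z(t;y)$ at $\gamma(t)$ exists and stays in $S^n$ on a pole-free disc of radius $\rho$ about $\gamma(t)$. This proves (a).

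For $t'$ close to $t$, uniqueness gives $z(t';y)=Z_{t,y}(\gamma(t'))$. Hence $Z_{t,y}$ and $Z_{t',y}$ agree on the intersection of their discs. Put $\tilde z(t)=Z_{t,y}(\tilde\gamma(t))$. For $t'$ close to $t$ we then have $\tilde z(t')=Z_{t,y}(\tilde\gamma(t'))$, so $\tilde z$ solves the cascade along $\tilde\gamma$. It stays in $S^n$, starts at $0$ and ends at $z(1;y)$.
\end{proof}

\subsection{Neurons as residues}

Say that a function of $y$ has \emph{level $1$} if it is real and affine, and \emph{level $n+1$} if it is a finite real linear combination of functions $\sigma(g)$ with $g$ of level $n$. The zero function has every level and $\sigma(0)=\frac12$, so constants have every level. Consequently, a network with $L$ layers has level $L$.

\begin{lemma}
\label{lem:cascade}
Let $f_1,\dots,f_m$ be functions of level $n$, not necessarily distinct. There is a cascade of height $n$ with admissible paths of values $f_1,\dots,f_m$, whose $m$ endpoints differ from each other and from the base point.
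\end{lemma}

\begin{proof}
We use induction on $n$, for all $m$ at once. For $n=1$, interpolation gives a real polynomial $P(\tau,y)$, affine in $y$, with $P(0,y)=0$ and $P(k,y)=f_k(y)$ for $1\le k\le m$. Take $\tau_0=0$, $\omega_1=\partial_\tau P\,d\tau$, and the real segments $[0,k]$ as paths. They are admissible because $z_1=P(\tau,y)$ is real on them.

Now let the $f_k$ have level $n+1$. Write
\[
f_k=\sum_{j\in I_k}c_j\,\sigma(g_j),
\]
where the finite index sets $I_k$ are nonempty and disjoint and each $g_j$ has level $n$. The induction hypothesis, applied to the list of all $g_j$, gives a cascade of height $n$ and paths $\gamma_j$ with values $g_j$ and distinct endpoints $\tau_j\ne\tau_0$. By Lemma~\ref{lem:stable}(b), we may take each $\gamma_j$ to be polygonal and to meet the finite set of these endpoints only at its final time.

\emph{Step 1: one loop for each neuron.} Let $\lambda_j$ be the loop that follows $\gamma_j$ until just before its end, goes once counterclockwise around a small circle centered at $\tau_j$, and returns to $\tau_0$ the way it came. We choose the circle inside the disc of Lemma~\ref{lem:stable}(a), with all other endpoints outside it. The solution $(z_1,\dots,z_n)$ is holomorphic on that disc. It is thus unchanged by the circle, retraces its values on the way back, and ends at $0$. In particular, the loops $\lambda_j$ can be concatenated freely. Put
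\[
\eta=\frac1{2\pi\ii}\sum_j\frac{c_j\,d\tau}{\tau-\tau_j}.
\]
In the integral of $\sigma(z_n)\eta$ over $\lambda_j$, the outward and return parts cancel. The holomorphic function $z_n$ on the disc equals $g_j(y)$ at $\tau_j$, so the residue theorem gives
\begin{equation}
\label{eq:residue}
\int_{\lambda_j}\sigma(z_n)\,\eta=c_j\,\sigma(g_j(y)).
\end{equation}

\emph{Step 2: staying in the strip.} By compactness, there is a positive integer $M$ that bounds the modulus of the integral of $\sigma(z_n)\eta$ over every initial piece of every $\lambda_j$, for all $y\in K$. Extend the cascade by $\omega_{n+1}=\eta/M$. Let $\Lambda_k$ be the loop that traverses each $\lambda_j$ with $j\in I_k$ exactly $M$ times. By~\eqref{eq:residue}, $z_{n+1}$ is real after each complete $\lambda_j$. During each $\lambda_j$, it moves by at most $1$. Hence $\Lambda_k$ is admissible, and its value is $f_k$.

\emph{Step 3: separating the endpoints.} All the $\Lambda_k$ end at $\tau_0$. They consist of segments and circles, so we can choose a point $c$ that lies on none of them and lies in the disc of Lemma~\ref{lem:stable}(a) for each of them. Let
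\[
\varphi(\zeta)=c+(\tau_0-c)\,\zeta^{m+1}.
\]
Substituting $\tau=\varphi(\zeta)$ in $\omega_1,\dots,\omega_{n+1}$ gives a cascade in the variable $\zeta$ with base point $1$. If $\delta$ is a path in the $\zeta$-plane and $\varphi\circ\delta$ is admissible, then $\delta$ is admissible and has the same value.

Since $\Lambda_k$ avoids the only critical value $c$ of $\varphi$, it lifts to a path from $1$ to some $(m+1)$-th root of unity. Extend the lift along the radius to $0$, and then along the radius to $e^{2\pi\ii k/(m+1)}$. Under $\varphi$, this extension runs along the segment from $\tau_0$ to $c$ and back. By the choice of $c$, it preserves admissibility and does not change the final state. The resulting paths have values $f_k$, and their endpoints $e^{2\pi\ii k/(m+1)}$, $1\le k\le m$, differ from each other and from $1$.
\end{proof}

\subsection{Returning to real time}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
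Apply Lemma~\ref{lem:cascade} to the single function $\tilde h$ from~\eqref{eq:reduce}, with input $x$ ranging over the compact set $\{Cy:y\in K\}$. We obtain a cascade of height $L$ and an admissible path with value $\tilde h$. Approximate the path uniformly by a complex polynomial, and add a small affine correction to restore its endpoints. By Lemma~\ref{lem:stable}(b), this gives an admissible polynomial path $\gamma(\theta)$, $0\le\theta\le1$, whose value is still exactly $\tilde h$.

Along $\gamma$ we have $\omega_\ell=A_\ell\,d\theta$. Here $A_1(\theta,x)$ is a polynomial that is affine in $x$, and $A_2,\dots,A_L$ are rational functions of $\theta$ without poles on $[0,1]$. Let $Q$ be a common denominator of the $A_\ell$ with no zero on $[0,1]$, and let $\overline Q$ have the conjugate coefficients. Let $D$ be the positive multiple of the real polynomial $Q\overline Q$ for which $\int_0^1 d\theta/D(\theta)=1$. Then each $a_\ell=DA_\ell$ is a polynomial, and the solution of $\dot\theta=D(\theta)$, $\theta(0)=0$, increases strictly and reaches $1$ at time $1$.

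After this change of time, the solution of the cascade along $\gamma$ satisfies $\dot z_1=a_1$ and $\dot z_\ell=a_\ell\,\sigma(z_{\ell-1})$ for $\ell\ge2$, and it stays in $S^L$. Since $\sigma'=\sigma(1-\sigma)$, the functions $s_\ell=\sigma(z_\ell)$ for $\ell<L$ and $u=\operatorname{Re}z_L$ solve~\eqref{eq:single} on $[0,1]$. Thus $u(1)=\tilde h(Cy)=h(y)$.

The hybrid system has invariant $\theta\le1$, accepting set $\theta=1$ and output $u$. Its real states are $x$, $\theta$, $u$ and the two parts of each $s_\ell$, which makes $r+2+2(L-1)=r+2L$ in all.
\end{proof}

\section{Comparison with the Verisig Transformation}
\label{sec:comparison}

Table~\ref{tab:compare} collects the bounds. All four constructions in it are exact and give simple systems. Two of Verisig's modes only load the input and hold the output, so it integrates one mode per hidden layer where Theorem~\ref{thm:inplace} integrates two.

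\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|c|}
\hline
 & States & Modes & Degree of flows & Input set\\ \hline
Verisig~\cite{verisig} & $2N+2$ & $L+1$ & $3$ & any\\ \hline
Theorem~\ref{thm:inplace} & $N+1$ & $2L-2$ & $6$ & any\\ \hline
Proposition~\ref{prop:dfs} & $r+L+1$ & $\le 2(N+\dots+N^{L-1})$ & $6$ & any\\ \hline
Theorem~\ref{thm:single} & $r+2L$ & $1$ & $3$, apart from $\theta$ & compact\\ \hline\hline
Theorem~\ref{thm:lower} & $\ge r+1$ & any & any & contains a ball\\ \hline
\end{tabular}
\caption{Hybrid systems for a nonconstant network with $L$ layers, width $N$ and input rank $r$.}
\label{tab:compare}
\end{table}

For a concrete instance, the Mountain Car controller of~\cite{verisig} has two inputs, two hidden layers of $16$ neurons and a tanh output. Treating the output neuron as a third hidden layer gives $L=4$. The four constructions use $34$, $17$, at most $7$ and at most $10$ states, respectively. With $128$ neurons per layer, the first two counts become $258$ and $129$, while the last two bounds stay the same.

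These are counts of states, and we have not measured running times. Theorem~\ref{thm:single} in particular is a statement about representation. The polynomials in $\theta$ carry all the weights of the network, they depend on $K$, and their coefficients need not be rational. We give no bound on their degrees.

\section{Conclusion and Future Work}
\label{sec:conclusion}

We have determined the worst-case number of continuous states needed to represent a sigmoid network of width $N$ as a hybrid system in the sense of Definition~\ref{def:hs}. It is $N+1$, half the number used by Verisig. For each individual nonconstant network, the minimum lies between $r+1$ and $r+L+1$. On compact input sets, $r+2L$ states suffice without any switching.

The main open case is that of networks which are both deep and much wider than their input rank. There our bounds differ by $\min(N-r,L)$, and we do not know whether $d(h)$ is bounded in terms of $r$ alone. A stronger lower bound would have to look beyond the first flow of an execution. It would also be useful to bound the degree in Theorem~\ref{thm:single} and to remove its compactness assumption. Finally, the system of Theorem~\ref{thm:inplace} has the form accepted by existing reachability tools, and experiments could show when halving the dimension outweighs the higher degree and the additional modes.

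\end{document}
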